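# Sever Without a Variance Bound: The Price of Confidence in Robust Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sever meta-algorithm protects a black-box learner against an $\epsilon$-fraction of outliers, given a bound on the spread of the clean gradients that is valid at every parameter. We ask whether the error can instead be governed by the spread *at the returned point*, with no bound assumed. Unlike in mean estimation, the answer depends on the permitted failure probability $\delta$. For $\delta\ge 20\epsilon$, a randomly stopped version of Sever has gradient error $O(\sqrt{\epsilon/\delta})$ times the local spread. This trade-off is optimal on unbounded domains, where no finite factor is possible once $\delta\le\epsilon/4$. On a compact convex domain, the factor $O(\sqrt\epsilon)$ is attainable with $\delta=0$. Nevertheless, improving on $\sqrt{\epsilon/\delta}$ by more than a constant is PPAD-hard there and requires $2^{\Omega(d)}$ gradient queries. For smooth convex losses, a deterministic polynomial-time algorithm attains $\sqrt\epsilon$ up to a logarithm.

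## 1 Introduction

The harm that outliers can do to a learner depends on how much the clean gradients disagree with one another. Diakonikolas, Kamath, Kane, Li, Steinhardt and Stewart [DKK+19] turned this principle into an algorithm, Sever, which alternates between training and spectral filtering. If the clean gradients have covariance at most $\sigma^2I$ throughout the parameter space, and $\sigma$ is supplied, Sever finds an $O(\sigma\sqrt\epsilon)$-approximate critical point. The losses need not be convex.

There are two reasons to dispense with $\sigma$. First, the largest gradient variance over all models may be enormous, and says little about the trained model. Second, the experiments of [DKK+19] do not use $\sigma$: they discard a fixed number of points. For mean estimation this is harmless, since deterministic filters adapt to an unknown variance [DKP20]. We are led to the following question: *With no assumption on the clean gradients, can one find a point where their mean is $O(\sqrt\epsilon)$ times their spread at that same point?*

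We show that such points have the following properties.

- **Easy to find with constant probability:** stopping the filter at a random time gives the factor $O(\sqrt{\epsilon/\delta})$ with probability $1-\delta$, for any black-box learner.
- **Guaranteed to exist:** on a compact convex domain, a single point achieves $O(\sqrt\epsilon)$ for every possible identity of the outliers.
- **Hard to find with high probability:** unless PPAD has randomized polynomial-time algorithms, no efficient method improves on $\sqrt{\epsilon/\delta}$ by more than a constant.
- **Tractable under convexity:** for smooth convex losses, certainty costs only a logarithmic factor.

Thus success with probability $9/10$ cannot be efficiently amplified in this problem. Asking for high confidence turns a search for a critical point into a search for a Brouwer fixed point.

### 1.1 Comparison to Prior Work

Existing guarantees for robust optimization constrain the gradient variance globally. Some use a uniform bound [DKK+19, LCD+23, GLZW25], which in [GLZW25] may be unknown. Others let it grow in a prescribed way with the distance to the optimum [DKK+19, PSBR20, JLST21] or with the gradient norm [AGG+23]. Without such a condition, the usual analysis of robust gradient descent compares only the *averages* of the squared gradient and the variance along the trajectory. It does not identify a good iterate. We know of no earlier lower bound for a guarantee stated in terms of the variance at the output.

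Our first algorithm uses familiar ingredients. Its removal rule, and the idea of charging bad rounds to deleted outliers, come from the robust PCA algorithm of [XCM10]. That algorithm ends by selecting its best iterate, whereas our lower bounds show that here no selection rule does essentially better than a random choice. The lemmas in Appendix A are standard [DKK+17, ZJS20], and our existence proof combines Brouwer's theorem with the stationarity argument of [ZJS20].

Our main contribution is the hardness theorem. It borrows the tube with a reversed outer flow from [HPV89], and an encoding of edges by pairs of vertices of the kind used in [Rub16]. Paths have been embedded in potentials in [HY17, FGHS23]. However, critical points of a single smooth potential are easy to find at the inverse-polynomial accuracy considered here, so we must simulate a field that is not a gradient. The idea that gradients can imitate such a field off a small set is inspired by [Alb91].

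## 2 Framework and Algorithm

### 2.1 Formal Setting

The input consists of $C^1$ functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, bounded below on a closed domain $\mathcal H$. For a distribution $q$ on $[n]$, write
$$g_q(w)=\mathbb E_{i\sim q}\nabla f_i(w),\qquad \sigma_q(w)^2=\big\|\mathrm{Cov}_{i\sim q}[\nabla f_i(w)]\big\|_2 .$$
We identify a set with its uniform distribution. The clean samples form an unknown set $G$ that is *large*, meaning $|G|\ge(1-\epsilon)n$. The parameter $\epsilon\in(0,1/2]$ is known.

A unit vector $v$ is *feasible* at $w$ if $w+sv\in\mathcal H$ for arbitrarily small $s>0$. Let
$$\mathrm{crit}_w(g)=\max\Big\{0,\ \sup_{v\text{ feasible}}-v\cdot g\Big\}.$$
This is 1-Lipschitz in $g$, and equals $\|g\|$ at interior points. As in [DKK+19], a *$\gamma$-approximate learner* maps a set $S\subseteq[n]$ to a point $w\in\mathcal H$ with $\mathrm{crit}_w(g_S(w))\le\gamma$.

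**Definition 2.1.** A point $w\in\mathcal H$ is *$(K,\gamma)$-critical for $G$* if
$$\mathrm{crit}_w(g_G(w))\le K\sigma_G(w)+\gamma .$$
An algorithm is *$(K,\gamma,\delta)$-robust* on an input if, for each large $G$, its output is $(K,\gamma)$-critical for $G$ with probability at least $1-\delta$.

The probability is over the algorithm's coins. Every large set is a candidate for $G$, because nothing is assumed about the clean data.

### 2.2 Algorithm and Theory

**Algorithm 1** (randomly stopped Sever).

1. Set $S=[n]$ and $M=\lceil 2\epsilon n/\delta\rceil$. Draw $T$ uniformly from $\{0,\dots,M-1\}$.
2. Repeat $T$ times:
   - Run the learner on $S$ to obtain $w$.
   - Let $v$ be a top unit eigenvector of $\mathrm{Cov}_S[\nabla f_i(w)]$, and let $\tau_i=(v\cdot(\nabla f_i(w)-g_S(w)))^2$.
   - Delete one $i\in S$ with probability proportional to $\tau_i$ (any $i$, if all scores vanish).
3. Run the learner on $S$ and return its output.

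**Theoretical Guarantees.** Our first result requires neither convexity nor smoothness.

**Theorem 2.2.** *If $20\epsilon\le\delta\le1$, then Algorithm 1 with any $\gamma$-approximate learner is $(9\sqrt{\epsilon/\delta},\gamma,\delta)$-robust on every input.*

The dependence on $\delta$ looks like an artifact of Markov's inequality, but it is optimal. Say that $(K,\delta)$ *beats the trade-off* if $0<\delta\le1/4$ and
$$K\le\tfrac1{40}\sqrt{\epsilon/\delta}\qquad\text{or}\qquad\delta\le\epsilon/4 .$$
In the second case $K$ may be any finite number.

**Theorem 2.3.** *If $(K,\delta)$ beats the trade-off, there is an input of bounded $C^2$ functions on $\mathcal H=\mathbb R$ on which no algorithm is $(K,\frac12,\delta)$-robust.*

On compact convex domains this obstruction disappears.

**Theorem 2.4.** *If $\mathcal H$ is compact and convex and $\epsilon\le1/10$, then every input has a point that is $(6\sqrt\epsilon,0)$-critical for all large $G$ simultaneously.*

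Our main theorem shows that the same trade-off returns as a computational barrier. A *query* at $w$ returns the values and gradients of all the $f_i$.

**Theorem 2.5.** *Let $(K,\delta)$ beat the trade-off, and let $\mathcal H$ be the unit ball in a sufficiently large even dimension $d$. Consider $C^2$ inputs whose gradients and Hessians are bounded on $\mathcal H$ by a certain fixed polynomial in $d$, $1/\epsilon$ and $1+K$.*

1. *An algorithm that is $(K,\frac12,\delta)$-robust on all these inputs needs $2^{\Omega(d)}$ queries.*
2. *Fix $\epsilon,K,\delta$. Suppose that a polynomial-time algorithm is $(K,\frac12,\delta)$-robust on those of the inputs that can be evaluated to any precision in polynomial time. Then every problem in PPAD has a randomized polynomial-time algorithm.*

On these inputs, projected gradient descent is a polynomial-time $\gamma$-approximate learner for any inverse-polynomial $\gamma$. Hence Algorithm 1 is efficient in this setting. For the same reason, black-box access to a learner does not circumvent Theorem 2.5.

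Finally, convexity removes the barrier.

**Theorem 2.6.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal H$ be compact and convex with diameter $D$. Suppose that the functions in some large set are convex on $\mathcal H$, with gradients that are bounded by $L$ and $\beta$-Lipschitz there. Let $T=2+\lceil C(\beta LD+L^2)/\gamma^2\rceil$, and assume $\epsilon\log T\le1/C$. Then a deterministic algorithm finds, within $T$ steps, a point that is $(C\sqrt\epsilon\log T,\gamma)$-critical for all large $G$.*

Each step uses one query, at most $n$ eigenvector computations, a projection onto $\mathcal H$, and an evaluation of $\mathrm{crit}$.

**Concrete Applications.** Let $\bar f$ be a population loss. Suppose that a large $G$ and an arbitrary, unknown function $s$ satisfy $\sigma_G(w)\le s(w)$ and $\|g_G(w)-\nabla\bar f(w)\|\le\sqrt\epsilon\,s(w)$ on $\mathcal H$. By Theorem 2.2, with probability $1-\delta$ the output $\hat w$ satisfies
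$$\mathrm{crit}_{\hat w}(\nabla\bar f(\hat w))\le\gamma+10\sqrt{\epsilon/\delta}\;s(\hat w).$$
Taking $s$ constant and $\delta=1/10$ recovers the main theorem of [DKK+19] for $\epsilon\le1/200$, without $\sigma$ as an input.

Now let $s(w)=\sigma_0+\sigma_1\|w-w^*\|$, where $w^*$ minimizes a $\xi$-strongly convex $\bar f$ over a convex domain. The left side above is then at least $\xi\|\hat w-w^*\|$. If $\xi\ge20\sigma_1\sqrt{\epsilon/\delta}$, one run gives
$$\|\hat w-w^*\|\le2\big(\gamma+10\sigma_0\sqrt{\epsilon/\delta}\big)/\xi,$$
without knowledge of $\sigma_0$, $\sigma_1$ or $\xi$.

### 2.3 Overview of the Analysis

Whenever the current model fails Definition 2.1, outliers carry most of the score, so the next deletion probably hits one. This can happen in only $2\epsilon n$ rounds in expectation. A longer run dilutes these rounds but deletes more clean data, which produces the trade-off.

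For the lower bound, consider $k\approx1/\delta$ sawtooth functions on the line. Each rises steadily and then drops, and no two drop at the same place. Give each an $\epsilon$-fraction of the samples, and let the remaining samples be constant. At every point, discarding one suitable sawtooth leaves a mean gradient of about $\sqrt{k\epsilon}$ times the spread. So every output fails for one of only $k$ candidate clean sets.

In higher dimensions, sawteeth in a common phase $\theta$ simulate any vector field of the form $\nabla\Phi+A\nabla\theta$. Using a single phase is what keeps the number of candidate sets at $k$. The main work is to show that finding a zero is PPAD-hard even for fields of this restricted form.

For convex losses, the change in a loss between two points is bracketed by its gradients at those points. We use this to show that trimmed loss differences nearly telescope, so descent cannot continue forever.

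## 3 Discussion

We have determined, up to constants, what efficient algorithms can guarantee in terms of the gradient spread at their output. We close with two directions for further work.

**Natural hard instances.** Our hard losses have polynomially bounded smoothness, but they are artificial. We do not know whether the barrier appears for a standard model, such as a two-layer network.

**The convex case.** We do not know whether the logarithm in Theorem 2.6, or the condition $\epsilon\log T\le1/C$, is necessary for efficient algorithms.

# Appendix

Appendix A collects two standard lemmas. Appendix B proves the general upper bounds, Appendix C the lower bounds, and Appendix D the result for convex losses.

## A Preliminaries

In this section all gradients are evaluated at one fixed point.

**Lemma A.1.** *Let $p,q$ be distributions on $[n]$ and let $0\le\eta<1$.*

1. *If $(1-\eta)p\le q$, then $|\mathbb E_pX-\mathbb E_qX|\le\sqrt{\frac\eta{1-\eta}\mathrm{Var}_qX}$ for every real $X$.*
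2. *If $\eta<1/2$ and all $p_i,q_i\le\frac1{(1-\eta)n}$, then $\|g_p-g_q\|\le\sqrt{\frac\eta{1-2\eta}}\,(\sigma_p+\sigma_q)$.*

*Proof.* Under $q$, the density $p/q$ has mean 1 and lies in $[0,1/(1-\eta)]$, so its variance is at most $\eta/(1-\eta)$. Cauchy–Schwarz gives part 1.

For part 2, $\sum_i\min(p_i,q_i)=2-\sum_i\max(p_i,q_i)\ge1-\frac\eta{1-\eta}$. Compare both $p$ and $q$ with the normalization of $\min(p,q)$, using part 1 in each direction. ∎

**Lemma A.2.** *Let $\eta\le1/10$, let $q_i\le\frac1{(1-\eta)n}$ for all $i$, and let $|G|\ge(1-\eta)n$. For $W\succeq0$ of trace one, put $\tau_i=(\nabla f_i-g_q)^\top W(\nabla f_i-g_q)$. If $\sigma_q^2\le\frac94\mathbb E_G\tau_i$, then*
$$\|g_q-g_G\|\le6\sqrt\eta\,\sigma_G\qquad\text{and}\qquad\sigma_q\le5\sigma_G .$$
*The hypothesis holds if $W=vv^\top$ for a top eigenvector $v$ of $\mathrm{Cov}_q$ and $G$ carries at least half of $\sum_iq_i\tau_i$.*

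*Proof.* Let $\Delta=\|g_q-g_G\|$. Since $\mathbb E_G\tau_i\le\sigma_G^2+\Delta^2$, we have $\sigma_q\le\frac32(\sigma_G+\Delta)$. Lemma A.1 gives $\Delta\le b(\frac52\sigma_G+\frac32\Delta)$, where $b=\sqrt{\eta/(1-2\eta)}\le8^{-1/2}$. Hence $\Delta\le5.33\,b\,\sigma_G\le6\sqrt\eta\,\sigma_G$, and the bound on $\sigma_q$ follows.

In the last situation, $\sigma_q^2=\sum_iq_i\tau_i\le2\sum_{i\in G}q_i\tau_i\le\frac2{0.9}\mathbb E_G\tau_i$. ∎

## B General Upper Bounds

### B.1 Proof of Theorem 2.2

Fix a large $G$. Run the loop for all $M$ rounds, obtaining sets $S_t$ and learner outputs $w_t$ for $0\le t<M$. The algorithm's output is distributed as $w_T$ for an independent uniform $T$. With $\eta=2\epsilon/\delta\le1/10$, both $S_t$ and $G$ have size at least $(1-\eta)n$.

Let $E_t$ be the event that $w_t$ is not $(9\sqrt{\epsilon/\delta},\gamma)$-critical for $G$. On $E_t$, the learner's guarantee forces
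$$\|g_{S_t}(w_t)-g_G(w_t)\|>6\sqrt\eta\,\sigma_G(w_t).$$
By Lemma A.2, $G$ then carries less than half of the score. So, conditionally on the past, round $t$ deletes an index outside $G$ with probability at least $1/2$.

There are at most $\epsilon n$ such indices, and therefore $\sum_t\Pr[E_t]\le2\epsilon n$. The failure probability is at most $2\epsilon n/M\le\delta$. ∎

### B.2 Proof of Theorem 2.4

Let $\mathcal Q$ be the set of distributions with all $q_i\le\frac1{(1-\epsilon)n}$, and let $\mathcal W$ be the set of positive semidefinite matrices of trace one. Write $\Pi$ for Euclidean projection, and define $\tau$ from $(w,q,W)$ as in Lemma A.2. The map
$$(w,q,W)\mapsto\Big(\Pi_{\mathcal H}\big(w-g_q(w)\big),\ \Pi_{\mathcal Q}(q-\tau),\ \Pi_{\mathcal W}\big(W+\mathrm{Cov}_q[\nabla f_i(w)]\big)\Big)$$
is continuous on the compact convex set $\mathcal H\times\mathcal Q\times\mathcal W$. By Brouwer's theorem it has a fixed point.

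At the fixed point, $\mathrm{crit}_w(g_q(w))=0$. The matrix $W$ maximizes $\langle W,\mathrm{Cov}_q\rangle$, so $\mathbb E_q\tau_i=\sigma_q^2$. The distribution $q$ minimizes $p\mapsto\mathbb E_p\tau_i$ over $\mathcal Q$. Every large $G$ belongs to $\mathcal Q$, so $\sigma_q^2\le\mathbb E_G\tau_i$. Lemma A.2 with $\eta=\epsilon$ completes the proof. ∎

## C Lower Bounds

A *triple* consists of $C^2$ functions $\Phi,A:\mathbb R^d\to\mathbb R$ and a $C^2$ phase $\theta$, with values in $\mathbb R/2\pi\mathbb Z$, defined near the support of $A$. Its *field* is
$$F=\nabla\Phi+A\nabla\theta .$$
Products with $A$ are zero off its support. Our first lemma converts a triple into a data set.

**Lemma C.1.** *Let $(K,\delta)$ beat the trade-off, let $n=\lceil1/\epsilon\rceil$, and let $h>0$ be such that $2\pi/h$ is an integer. Given a triple, define $f_1,\dots,f_n$ by (2) below. If an algorithm is $(K,\gamma,\delta)$-robust on this input, then with probability at least $1/2$ its output $w$ satisfies*
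$$\mathrm{crit}_w(F)\le\tfrac1{16}\|A\nabla\theta\|+(1+K\sqrt n)\,h\|\nabla A\|+\gamma.\tag{1}$$

The second lemma supplies a hard triple. An instance of End-of-Line is a directed graph on $\{0,1\}^m$, with in- and out-degrees at most one, given by predecessor and successor circuits. The vertex $0$ has a successor but no predecessor. A *solution* is any other vertex with exactly one incident edge. Finding one is the defining complete problem for PPAD [Pap94].

**Lemma C.2.** *Let $m$ be sufficiently large, and let $\mathcal H$ be the ball of radius $2m$ about the origin in $\mathbb R^{2m+2}$. There is a polynomial-time map $w\mapsto v(w)\in\{0,1\}^m$ such that every End-of-Line instance has a triple with the following properties.*

1. *We have $|A|\le1$. The first two derivatives of $\Phi$ and $A$, and of $\theta$ on the support of $A$, are bounded by $\mathrm{poly}(m)$ on $\mathcal H$. Values and gradients at $w$ can be computed to any precision in polynomial time from the predecessor and successor of $v(w)$.*
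2. *If $w\in\mathcal H$ and $v(w)$ is not a solution, then*
$$\mathrm{crit}_w(F)\ge\max\big\{\tfrac18\|A\nabla\theta\|,\ \tfrac1{10}m^{-4}\big\}.$$

We first deduce the two theorems from these lemmas.

**Proof of Theorem 2.3.** Take $\Phi=0$, $A=1$, $\theta(w)=w$ and $h=2\pi$. The functions (2) are bounded, and $F=1$. Inequality (1) reads $1\le\frac1{16}+\frac12$, which fails at every point. ∎

**Proof of Theorem 2.5.** Let $d=2m+2$ and $\gamma=m^{-4}/50$. Apply Lemma C.1 to the triple of Lemma C.2. Choose an inverse-polynomial $h$ that makes the middle term of (1) at most $\gamma$. Then (1) implies
$$\mathrm{crit}_w(F)\le\tfrac1{16}\|A\nabla\theta\|+\tfrac1{25}m^{-4}.$$
This is less than the average of the two lower bounds in Lemma C.2. Hence, with probability at least $1/2$, the vertex $v(w)$ is a solution.

The functions (2) have gradients and Hessians bounded by $\mathrm{poly}(m,n,1/h)$. Rescaling the variable and the functions by polynomial factors makes $\mathcal H$ the unit ball and $\gamma=1/2$, and leaves $K$ unchanged. This proves part 2.

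For part 1, let the graph be a uniformly random Hamiltonian path starting at $0$. Its last vertex is the only solution, and each query inspects one vertex. Suppose that $j$ inspections have missed the solution. The revealed edges split the vertices into at least $2^m-2j$ known segments. Conditionally, the segments after the first are in uniformly random order, so the next inspection succeeds with probability at most $1/(2^m-2j-1)$.

Count the output as one more inspection. An algorithm with $Q<2^{m-2}$ queries then needs $\frac{Q+1}{2^m-2Q-1}\ge\frac12$. In all cases, $Q\ge2^{m-2}-1$. ∎

**Remark.** The lower bounds also hold for population gradients in the i.i.d. contamination model of [DKK+19], up to constants. Use the construction with $\epsilon/2$, and let the clean distribution be uniform on the set $G_j$ defined below. The adversary replaces each sample by $f_j$ independently with probability $1/n$. The resulting sample is i.i.d. uniform on $f_1,\dots,f_n$, whatever $j$ is. The probability of exceeding the corruption budget tends to zero with the sample size.

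### C.1 Proof of Lemma C.1

Let $\chi$ be the $C^2$ step function that equals $0$ for $s\le0$, equals $6s^5-15s^4+10s^3$ on $[0,1]$, and equals $1$ for $s\ge1$. Note that $0\le\chi'\le2$, and that $\chi'\ge1$ on $[\frac13,\frac23]$. Put
$$k=\min\{n,\lfloor 1/(2\delta)\rfloor\}\ge2,\qquad\alpha=\frac{k-1}{n-1}.$$
Let $\psi$ be the 1-periodic extension of $s-\chi(ks)$ from $[0,1]$. It is $C^2$ with $|\psi|\le1$, and $\psi'=1$ outside $(0,1/k)+\mathbb Z$. Define
$$f_i=\Phi+\frac h\alpha\,A\,\psi\Big(\frac\theta h-\frac ik\Big)\quad(i\le k),\qquad f_i=\Phi\quad(k<i\le n).\tag{2}$$
These functions are well defined because $2\pi/h$ is an integer.

The sets $G_j=[n]\setminus\{j\}$, $j\le k$, are large. By a union bound, with probability at least $1-k\delta\ge1/2$ the output $w$ is $(K,\gamma)$-critical for all of them. Fix such a $w$.

At most one $i\le k$ has $\theta/h-i/k\in(0,1/k)+\mathbb Z$. Call it $j$, choosing $j$ arbitrarily if there is none or if $w$ is off the support of $A$. For every other $i\le k$,
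$$\nabla f_i=\nabla\Phi+\alpha^{-1}(A\nabla\theta+e_i),\qquad\|e_i\|\le h\|\nabla A\|.$$
These indices form exactly an $\alpha$-fraction of $G_j$. Since $1/\alpha\le n$, we obtain
$$\|g_{G_j}-F\|\le h\|\nabla A\|,\qquad\sigma_{G_j}\le\sqrt{\tfrac{1-\alpha}\alpha}\,\|A\nabla\theta\|+\sqrt n\,h\|\nabla A\|.$$

It remains to check that $K\sqrt{(1-\alpha)/\alpha}\le1/16$. If $k=n$, the left side is zero. This covers $\delta\le\epsilon/4$, because $n\le2/\epsilon$. Otherwise $k-1\ge1/(6\delta)$ and $n-1\le1/\epsilon$. The left side is then at most $K\sqrt{6\delta/\epsilon}\le\sqrt6/40<1/16$. ∎

### C.2 Proof of Lemma C.2

**The tubes.** Write $w=(x,p)$, where $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$ and $p=(r\cos\theta,r\sin\theta)$ with $\theta\in(-\pi,\pi]$. Take $\theta=0$ at $p=0$. The angle $\theta$ is our phase. It acts as a clock that turns once per vertex. Let $v(w)$ be a nearest binary vector to $x'$ if $\theta\ge0$, and to $x''$ otherwise.

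For a non-isolated vertex $v$, let $v^-$ and $v^+$ be its predecessor and successor, replacing a missing one by $v$. With $\zeta(\theta)=\chi(\theta-1)$, define
$$x_v(\theta)=\big(v+\zeta(-\theta)(v^--v),\ \ v+\zeta(\theta)(v^+-v)\big),$$
$$z_v(\theta)=1-\zeta(-\theta)\mathbf 1[v\text{ has no predecessor}]-\zeta(\theta)\mathbf 1[v\text{ has no successor}],$$
$$\rho=10\sqrt{\|x-x_v(\theta)\|^2+(r-m)^2}.$$

The *tube* of $v$ is $\{\rho\le4\}$. It lies in the interior of $\mathcal H$. The first half of $x_v(\theta)$ equals $v$ for $\theta\ge0$, and the second half equals $v$ for $\theta\le0$. Hence $v(w)=v$ on this tube, and different tubes are disjoint.

**The triple.** Let $y_0(\theta)=\chi(\theta)$, and let $y_v=1$ for $v\ne0$. On the tube of $v$, set
$$B=z_v\big(1-\chi(\rho/3)\big),$$
$$A=z_v\Big[y_v\,\chi(\rho-1)\big(1-\chi(\rho-3)\big)-\big(1-\chi(\rho-1)\big)\Big].$$
Outside the tubes set $A=B=0$. With $p_0=(m,0)$, $w_0=(0,p_0)$ and $\lambda=m^{-4}$, let
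$$V=\tfrac12\big(m\|x\|^2+\|p-p_0\|^2\big),\qquad\Phi=\lambda V-B .$$

The functions $A$ and $B$ vanish to second order at $\rho=4$. They are $C^2$ at $\rho=0$, because $\rho^3$, $\rho^4$ and $\rho^5$ are.

They also match across $\theta=\pm\pi$. Indeed, for $\theta\ge2$ the nonzero pieces have centers $(v,v^+)$, and for $\theta\le-2$ they have centers $(v^-,v)$. In both cases there is one piece per edge, and $z_v=y_v=1$ on it. Part 1 now follows from the formulas.

For part 2, suppose that $v=v(w)$ is not a solution. We have $\lambda\|\nabla V\|\le3m^{-2}$ on $\mathcal H$, and $\|A\nabla\theta\|=|A|/r\le2/m$ on the tubes. We consider five cases, of which the last four concern points in a tube, where $\mathrm{crit}_w(F)=\|F\|$.

**Case 1: $w$ is in no tube, or $v=0$ and $\theta\le-2$.** Here $A=0$ and $F=\lambda\nabla V$. Points within distance $0.4$ of $w_0$ lie in the tube of $0$ and have $|\theta|\le1$, so $\|w-w_0\|\ge0.4$. The direction toward $w_0$ is feasible, which gives
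$$\mathrm{crit}_w(F)\ge\lambda\|w-w_0\|\ge0.4\lambda.$$

**Case 2: $z_v=1$ and $|A|=1$.** Let $u=(\frac{d}{d\theta}x_v,\,-r\sin\theta,\,r\cos\theta)$. Moving along $u$ preserves $\rho$ and increases $\theta$ at unit rate. Also $\|u\|\le2m$. Since $z_v$ is at its maximum, its derivative vanishes, so $u\cdot\nabla B=0$. Thus $|u\cdot F|\ge1-6/m\ge1/2$, and $\|F\|\ge1/(4m)$. Both bounds follow.

**Case 3: $z_v=1$ and $1\le\rho\le2$.** Consider the unit vector
$$\nu=\tfrac{10}\rho\big(x-x_v(\theta),\ (r-m)\cos\theta,\ (r-m)\sin\theta\big).$$
It satisfies $\nu\cdot\nabla\theta=0$ and $\nu\cdot\nabla\rho=10$. Hence $\nu\cdot F\ge\frac{10}3\chi'(\rho/3)-3m^{-2}\ge1$.

**Case 4: $\rho\ge3$ and $\|x\|\ge1/2$.** Here $\nabla B=0$. The $x$-component of $F$ is $\lambda mx$, so $\|F\|\ge\lambda m/2$. The $p$-component is $\lambda(p-p_0)+A\nabla\theta$, so
$$\|A\nabla\theta\|\le\|F\|+3\lambda m\le7\|F\|.$$

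If $v\neq0$, or if $v=0$ and $\theta\ge2$, then $z_v=y_v=1$ and $\|x\|\ge0.6$. Moreover, $A=-1$ for $\rho\le1$ and $A=1$ for $2\le\rho\le3$. So Cases 2–4 cover these points. For $v=0$, Cases 2 and 3 also cover the regions $\{\theta\ge-1,\ \rho\le2\}$ and $\{\theta\ge1,\ \rho\le3\}$.

**Case 5: the remaining points.** Here $v=0$ and $|\theta|\le2$. For the angular unit vector $e=(0,-\sin\theta,\cos\theta)$,
$$e\cdot F=\lambda m\sin\theta+\frac Ar-\frac{\partial_\theta B}r .$$
No two of these terms have opposite signs, as we check in the three remaining regions. Recall that $x_0(\theta)=0$ for $\theta\le1$.

- If $-2\le\theta\le-1$, then $y_0=0$ and $z_0$ is nondecreasing. All three terms are nonpositive.
- If $|\theta|\le1$ and $\rho\ge2$, then $\partial_\theta B=0$ and $A\ge0$, with $A=0$ when $\theta\le0$.
- If $1\le\theta\le2$ and $\rho\ge3$, then $\partial_\theta B=0$, $A\ge0$ and $\sin\theta>0$.

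Therefore $\|F\|\ge\|A\nabla\theta\|+\lambda m|\sin\theta|$. This proves the first bound, and also the second when $|\theta|\ge1/m$.

If $|\theta|<1/m$, then $\rho\ge2$, and we use the vector $\nu$ of Case 3. Since $\nu\cdot\nabla B\le0$,
$$\nu\cdot F\ge\frac{10\lambda}\rho\Big(m\|x\|^2+(r-m)(r-m\cos\theta)\Big)\ge\lambda\Big(\frac\rho{10}-m(1-\cos\theta)\Big)\ge\frac\lambda{10}.\qquad∎$$

## D A Deterministic Algorithm for Convex Losses

We use a standard weighted filter that needs no variance bound.

**Lemma D.1.** *Let $\epsilon\le1/20$. From the gradients at $w$, one can compute deterministically, with at most $n$ eigenvector computations, weights $c\in[0,1]^n$ with $\sum_ic_i\ge(1-2\epsilon)n$. Their normalization $q$ satisfies $\sigma_q\le5\sigma_G$ for all large $G$.*

*Proof.* Start from $c=\mathbf 1$. While $\sum_ic_i\ge(1-2\epsilon)n$ and $\sigma_q>0$, compute the top-eigenvector scores of Lemma A.2 and multiply $c_i$ by $1-\tau_i/\max_{j:c_j>0}\tau_j$. Each update sets a new weight to zero. Among the iterates that meet the mass constraint, return one minimizing $\sigma_q$.

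Fix $G$. As long as $G$ carries less than half of the weighted score, each update removes more mass outside $G$ than inside. The total removed is then at most $2\epsilon n$. So at some iterate meeting the constraint, $G$ carries at least half of the score. Apply Lemma A.2 with $\eta=2\epsilon$. ∎

**Algorithm 2.** Let $K_0=C_0\sqrt\epsilon\log T$ for a large absolute constant $C_0$, and start at any $w_0\in\mathcal H$. For $t=0,1,\dots$:

1. Compute $c^t$ and $q^t$ at $w_t$ by Lemma D.1. Put $g_t=g_{q^t}(w_t)$, $s_t=\sigma_{q^t}(w_t)$ and $r_t=\mathrm{crit}_{w_t}(g_t)$.
2. If $r_t\le K_0s_t+\gamma$, return $w_t$. Otherwise set $w_{t+1}=\Pi_{\mathcal H}(w_t-g_t/\beta)$.

### D.1 Proof of Theorem 2.6

If the algorithm stops, Lemmas A.1 and D.1 show that its output is $(5K_0+O(\sqrt\epsilon),\gamma)$-critical for all large $G$.

Suppose that it does not stop at any time $t\le T$. Then $r_t>\gamma$ and $s_t<r_t/K_0$ throughout. Let $\kappa=\sqrt\epsilon/K_0+\epsilon$. By choosing $C_0$ and $C$ large, we can make $\kappa\log T$ an arbitrarily small constant. The constants in $O(\cdot)$ below do not depend on these choices.

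Let $G_0$ be the large set of convex functions. For $a<b$, let $\pi_{ab}$ be the distribution proportional to $\mathbf 1_{G_0}c^ac^b$, and define
$$\Delta_{ab}=\mathbb E_{\pi_{ab}}\big[f_i(w_a)-f_i(w_b)\big],\qquad\ell_{ab}=(r_a+r_b)\|w_a-w_b\|.$$
For $t\in\{a,b\}$ we have $(1-5\epsilon)\pi_{ab}\le q^t$, so Lemma A.1 gives
$$\|g_{\pi_{ab}}(w_t)-g_t\|\le O(\kappa)\,r_t.\tag{3}$$
In particular $r_t\le L+O(\kappa)r_t$, and hence $r_t\le2L$. Let $\mathcal E=\sum_{t=0}^Tr_t^2$. We will show that $\mathcal E=O(\beta LD+L^2)$. For large $C$, this contradicts $\mathcal E>T\gamma^2$.

**Each step makes progress.** Let $u_t=w_t-w_{t+1}$. The optimality condition for the projection gives
$$\beta\|u_t\|^2\le g_t\cdot u_t\le r_t\|u_t\|,\qquad\mathrm{crit}_{w_{t+1}}(g_t)\le\beta\|u_t\|.$$
Together with smoothness and (3), these imply
$$\Delta_{t,t+1}\ge\tfrac\beta2\|u_t\|^2-O(\kappa)\,r_t^2/\beta,\qquad r_{t+1}\le2\beta\|u_t\|+O(\kappa)(r_t+r_{t+1}).$$
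Squaring the second inequality, summing over $t$ and using the first, we get
$$\mathcal E\le4L^2+16\beta\sum_{t<T}\Delta_{t,t+1}+O(\kappa)\,\mathcal E.\tag{4}$$

**The differences nearly telescope.** We claim that for $a<e<b$,
$$\Delta_{ae}+\Delta_{eb}\le\Delta_{ab}+O(\kappa)(\ell_{ae}+\ell_{eb}+\ell_{ab}).\tag{5}$$
Under the common distribution $\pi\propto\mathbf 1_{G_0}c^ac^ec^b$, the differences add exactly. So it suffices to show that replacing $\pi_{ab}$ by $\pi$ changes $\Delta_{ab}$ by $O(\kappa)\ell_{ab}$. The other two pairs are handled in the same way.

Let $u=w_a-w_b$ and $X_i=f_i(w_a)-f_i(w_b)-g_b\cdot u$. Each of $w_a,w_b$ can move toward the other within $\mathcal H$, so $(g_a-g_b)\cdot u\le\ell_{ab}$. For $i\in G_0$, convexity then gives
$$(\nabla f_i(w_b)-g_b)\cdot u\ \le\ X_i\ \le\ (\nabla f_i(w_a)-g_a)\cdot u+\ell_{ab}.$$
Write $X_i=Y_i+Z_i$, where $Z_i$ is the nearest point to $X_i$ in $[0,\ell_{ab}]$. The display shows that
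$$\big(\mathbb E_{\pi_{ab}}Y_i^2\big)^{1/2}\le O(s_a+s_b)\|u\|\le O(\ell_{ab}/K_0).$$
Now $(1-7\epsilon)\pi\le\pi_{ab}$. Passing to $\pi$ therefore changes the mean of $Y$ by $O(\sqrt\epsilon\,\ell_{ab}/K_0)$, by Lemma A.1. It changes the mean of $Z$ by at most $7\epsilon\ell_{ab}$. This proves (5).

**Summing over a tree.** Starting from $[0,T]$, recursively split each interval $[a,b]$ of length at least 2. Split at an integer $e$ in its closed middle third that minimizes $r_e$. The resulting tree has depth $O(\log T)$. The middle third contains at least $(b-a)/4$ integers, so
$$(b-a)r_e^2\le4\mathcal E_{ab},\qquad\text{where }\mathcal E_{ab}=\sum_{a\le t<b}r_t^2.\tag{6}$$
The quantities $\mathcal E_{ab}$ sum to at most $\mathcal E$ on each level of the tree.

We next bound $\sum\ell_{ab}$ over the tree. It is a sum of terms $r_j\|w_a-w_b\|$ with $j\in\{a,b\}$. There are $O(\log T)$ terms with $j\in\{0,T\}$, each at most $2LD$. Since $\|u_t\|\le r_t/\beta$, every other term is at most
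$$\frac1\beta\sum_{a\le t<b}r_jr_t\le\frac{(b-a)r_j^2+\mathcal E_{ab}}{2\beta}.$$

If $j$ is the splitting point of an interval $I$, then the intervals with endpoint $j$ form two chains whose lengths shrink by a factor of at most $2/3$ per level. Their total length is at most $3|I|$. By (6), we conclude that
$$\sum\ell_{ab}=O(\log T)\,(LD+\mathcal E/\beta).$$

Finally, sum (5) over the tree and use $\Delta_{0T}\le LD$:
$$\sum_{t<T}\Delta_{t,t+1}\le LD+O(\kappa\log T)\,(LD+\mathcal E/\beta).$$
Substituting into (4), with $\kappa\log T$ small, gives $\mathcal E=O(\beta LD+L^2)$, as required. ∎
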